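# THE LUTGENS–STURM DUALITY THEOREM BY ONE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Lutgens–Sturm description of the affine functions that are nonnegative on a nonempty set defined by a second order cone constraint and finitely many linear inequalities. These functions form the closure of an explicit cone, and the closure can be omitted if the constraints have a strictly feasible point. We obtain each statement by minimizing a Euclidean distance plus one linear term. The extra term removes the argument about recession directions from the usual proof. No separation theorem is invoked, and no cone has to be proved closed.

*Mathematics Subject Classification.* 90C46, 90C25, 52A20.

*Key words and phrases.* Robust Optimization, Second Order Cone, Farkas Lemma, Nonnegative Cones.

## 1. Introduction

A robust linear constraint requires an affine function to be nonnegative on a whole set of parameter values. To handle it numerically, one needs a finite description of all such functions. For portfolios with options, the relevant sets are ellipsoids cut by half spaces. Lutgens and Sturm [LS02, Theorems 1 and 2] give a description that covers these sets, and it is the main mathematical result of their paper. Their proof combines homogenization, two duality lemmas from [SZ03], the bi-polar relation and a closedness argument.

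The result is a form of the conic Farkas lemma, which goes back at least to Duffin [Duf56]; see [HUL93, Theorem III.4.3.4] and [BTN01, GM12] for textbook versions. The shortest complete proof that we know has three steps. One separates a function from a closed cone, repairs the separating vector in case it is only a recession direction, and proves that the cone is closed under a Slater condition.

Several authors have proved Farkas-type results from an auxiliary optimization problem. Dax [Dax97], Komornik [Kom98] and Kager [Kag22] treat polyhedral cones through least squares or nearest points. Pouchol et al. [PTZ26] treat cones that need not be closed, using Fenchel–Rockafellar duality. The nearest point argument, as presented in [Kag22], is the closest to ours, and we borrow its way of varying the minimizer.

Our contribution is a change of objective in that argument. To the distance from the given function we add the constant term of the approximating function. The gradient at a minimizer is then a positive multiple of *evaluation at a point*, unless the desired representation has already been found. Feasibility and strict feasibility are needed only to make a minimizer exist. An unsquared distance term is familiar from exact penalty methods [Zan67], and the geometry is related to Moreau's proximal mapping [Mor65]. We have not seen this objective used for the present purpose.

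Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4 gives two small examples. In Section 5 we compare the proof with the usual one, step by step.

## 2. Problem description: nonnegative affine functions

For $k\ge1$, let
$$\mathrm{SOC}=\{(w_1,\bar w)\in\Re\times\Re^{k-1}\mid w_1\ge\|\bar w\|\},$$
where $\|\cdot\|$ is the Euclidean norm. Its interior is given by the strict inequality. For $P\in\Re^{k\times n}$, $q\in\Re^k$, $\tilde A\in\Re^{m\times n}$ and $\tilde b\in\Re^m$, we put
$$
\begin{aligned}
D&=\{r\in\Re^n\mid Pr+q\in \mathrm{SOC},\ \tilde Ar+\tilde b\ge0\},\\
D^o&=\{r\in\Re^n\mid Pr+q\in \mathrm{int}(\mathrm{SOC}),\ \tilde Ar+\tilde b>0\}.
\end{aligned}
$$

We identify a vector $F=(f_0,f)\in\Re^{n+1}$ with the affine function $F(r)=f_0+f^{\mathrm T}r$. Thus $F(0)=f_0$ and $\|F\|^2=f_0^2+\|f\|^2$. The cone to be described is
$$\mathcal K=\{F\mid F(r)\ge0\text{ for all }r\in D\}.$$

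Each multiplier $y=(u,v,v_0)$ in the closed convex cone $Y=\mathrm{SOC}\times\Re^m_+\times\Re_+$ defines an affine function
$$G_y(r)=u^{\mathrm T}(Pr+q)+v^{\mathrm T}(\tilde Ar+\tilde b)+v_0 .$$
These functions make up the set
$$
\Gamma=\{G_y\mid y\in Y\}=\left\{\begin{bmatrix}q^{\mathrm T}u+\tilde b^{\mathrm T}v+v_0\\ P^{\mathrm T}u+\tilde A^{\mathrm T}v\end{bmatrix}\;\middle|\; u\in\mathrm{SOC},\ v\ge0,\ v_0\ge0\right\}.
$$
Since $G_y$ is linear in $y$, both $\Gamma$ and $\mathrm{cl}\,\Gamma$ are convex cones. Both contain the nonnegative constant functions.

We are free to move the origin to any point $\bar r$. Doing so replaces $q$ and $\tilde b$ by $q+P\bar r$ and $\tilde b+\tilde A\bar r$. It transforms $\mathcal K$ and $\Gamma$ by the same invertible linear map $(f_0,f)\mapsto(f_0+f^{\mathrm T}\bar r,f)$.

## 3. Duality by one minimization

The first lemma is standard. It contains the remaining facts that we need about the second order cone.

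**Lemma 1.** *A point $r$ belongs to $D$ if and only if $G(r)\ge0$ for all $G\in\Gamma$. If $r\in D^o$, then there is a $\delta>0$ such that $G_y(r)\ge\delta\|y\|$ for all $y\in Y$.*

*Proof.* Write $Pr+q=(w_1,\bar w)$. By the Cauchy–Schwarz inequality,
$$G_y(r)\ \ge\ u_1(w_1-\|\bar w\|)+v^{\mathrm T}(\tilde Ar+\tilde b)+v_0\qquad\text{for }y\in Y.\tag{1}$$
For any $u_1,v,v_0\ge0$, equality holds when $u=u_1(1,-\bar w/\|\bar w\|)$, where we read $0/0$ as $0$. The coefficients of $u_1,v,v_0$ in (1) are all nonnegative precisely when $r\in D$, which gives the first claim. If $r\in D^o$ they are all positive, and the second claim follows from $\|y\|\le2(u_1+\sum_i v_i+v_0)$. □

For a given affine function $F$, our objective is
$$\Psi(G)=\|G-F\|+G(0).\tag{2}$$

**Lemma 2.** *Let $C\subseteq\Re^{n+1}$ be a convex cone that contains the nonnegative constant functions. If $\Psi$ attains its minimum over $C$, then either $F\in C$, or there is a point $r\in\Re^n$ such that*
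$$F(r)<0\le H(r)\quad\text{for all }H\in C.$$

*Proof.* Let $G$ be a minimizer. Write $G-F=(s,z)$ and $\rho=\|G-F\|\ge|s|$. If $\rho+s=0$, then $z=0$ and $F=G+(\rho,0)\in C$.

Otherwise $\rho+s$ and $\rho$ are positive, and we put
$$r=\frac{z}{\rho+s}.$$
The derivative of $\Psi$ at $G$ in a direction $H=(h_0,h)$ equals
$$\frac{sh_0+z^{\mathrm T}h}{\rho}+h_0=\frac{\rho+s}{\rho}\,H(r).\tag{3}$$
It is nonnegative for $H\in C$ and for $H=-G$, because in both cases $G+tH\in C$ for $0\le t\le1$. Hence $H(r)\ge0$ for all $H\in C$, and $G(r)\le0$. Finally, $\|z\|^2=\rho^2-s^2$ gives $z^{\mathrm T}r=\rho-s$, so that
$$F(r)=G(r)-s-z^{\mathrm T}r\le-\rho<0.\qquad\square$$

The two theorems of [LS02] now follow by taking $C=\mathrm{cl}\,\Gamma$ and $C=\Gamma$.

**Theorem 1.** *If $D\ne\emptyset$, then $\mathcal K=\mathrm{cl}\,\Gamma$.*

*Proof.* Lemma 1 and continuity give $\mathrm{cl}\,\Gamma\subseteq\mathcal K$. Let $F\in\mathcal K$, and move the origin so that $0\in D$. Then $\Psi(G)\ge\|G-F\|$ on the closed set $\mathrm{cl}\,\Gamma$. Being continuous and coercive there, $\Psi$ attains its minimum. A point $r$ as in Lemma 2 would lie in $D$ by Lemma 1, contradicting $F\in\mathcal K$. Hence $F\in\mathrm{cl}\,\Gamma$. □

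**Theorem 2.** *If $D^o\ne\emptyset$, then $\mathcal K=\Gamma$.*

*Proof.* Lemma 1 gives $\Gamma\subseteq\mathcal K$. Let $F\in\mathcal K$, and move the origin so that $0\in D^o$. Then $\Psi(G_y)\ge G_y(0)\ge\delta\|y\|$ on the closed set $Y$. So $y\mapsto\Psi(G_y)$ attains its minimum over $Y$, that is, $\Psi$ attains its minimum over $\Gamma$. Again a point $r$ as in Lemma 2 would lie in $D$ and contradict $F\in\mathcal K$. Hence $F\in\Gamma$. □

## 4. Illustration: two sets on the line

We first show what the linear term in (2) does. Take $n=k=1$, $m=0$, $P=1$ and $q=0$, so that $D=\Re_+$ and $\Gamma=\Re^2_+$. A portfolio with cash $3/4$ and a unit short position in a stock has value $F(r)=3/4-r$. We look for a return $r\in D$ at which this value is negative.

The point of $\Gamma$ nearest to $F$ is $(3/4,0)$, with residual $(s,z)=(0,1)$. The usual candidate $z/s$ is therefore undefined. In contrast,
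$$\Psi(g_0,g)=\sqrt{(g_0-3/4)^2+(g+1)^2}+g_0$$
is increasing in both variables on $\Gamma$, so its minimizer is $G=0$. Now $(s,z)=(-3/4,1)$ and $\rho=5/4$. Lemma 2 produces $r=2$, where $F(2)=-5/4$.

The second example shows how a minimizer can fail to exist without the Slater condition. Let $m=0$ and $Pr+q=(1,1,r)$, so that $D=\{0\}$ and $D^o=\emptyset$. Here $G_y=(u_1+u_2+v_0,\,u_3)$, and $G_y(0)=0$ forces $u_3=0$. Every $(g_0,g)$ with $g_0>0$ belongs to $\Gamma$: take $v_0=0$, $u_3=g$, $u_1+u_2=g_0$ and $u_1-u_2=g^2/g_0$. Thus $F(r)=r$ lies in $\mathcal K$ but not in $\Gamma$. The infimum of $\Psi$ over $\Gamma$ is $0$, and it is attained only in $\mathrm{cl}\,\Gamma$.

## 5. Discussion

The proof uses the Cauchy–Schwarz inequality, the existence of a minimum of a continuous coercive function on a nonempty closed set, and the derivative (3). For comparison, the usual proof needs Lemma 1 and then three steps.

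(a) For $F\notin\mathrm{cl}\,\Gamma$, project $F$ onto $\mathrm{cl}\,\Gamma$. The residual $(s,z)$ satisfies $sf_0+z^{\mathrm T}f<0\le sh_0+z^{\mathrm T}h$ for all $(h_0,h)\in\Gamma$.

(b) Since $s$ may vanish, choose $\bar r\in D$, check that $(\bar r+tz)/(1+ts)\in D$ for all $t\ge0$, and show that $F$ is negative at this point for large $t$. This is the role of Lemma 3 in [LS02].

(c) Under the Slater condition, show that $\Gamma$ is closed by bounding the multipliers along a convergent sequence and passing to a subsequence.

Lemma 2 is a calculation of the same size as (a), but it ends with the violating point itself. Step (b) disappears. Of step (c) only the bound on the multipliers remains, so that Theorem 2 has the same proof as Theorem 1 and does not depend on it. The price is a shift of the origin. The exceptional case $\rho+s=0$ needs no repair, since it is the desired conclusion. The usual proof is already short, and these savings are the extent of the simplification that we claim.

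The argument in [DHZ18, Theorem 3.4] also omits (b), but it passes without justification from test vectors $(x,-1)$ to arbitrary ones. Its assertion that the constant function is unnecessary as a generator fails for the system $x\le0$ and its consequence $0\le1$.

There is a geometric reason why our objective avoids (b). For $\mu>0$, the sublevel set $\Psi\le f_0+\mu$ is the solid paraboloid
$$\|z\|^2+2\mu s\le\mu^2,\qquad (s,z)=G-F,$$
with focus $F$. Thus we let a paraboloid grow until it touches the cone, whereas the nearest point argument uses a ball. Every outward normal of the paraboloid has a positive first coordinate, and is therefore a positive multiple of some $(1,r)$.

Finally, Lemma 2 does not involve the second order cone. The proof of Theorem 1 applies unchanged to any consistent system of non-strict affine inequalities in $\Re^n$, finite or infinite, with $\Gamma$ the convex cone generated by the constraint functions and the constant $1$. This recovers the generalized Farkas theorem of [HUL93].
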